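# Branching designs for control functionals: the optimal exponent on Hölder classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A control functional is learned from $m$ evaluations of an integrand and of the score of a target density, and is then averaged over fresh samples. We determine how quickly its variance can decay when the training states may be placed anywhere. Consider the unit cube in dimension $d\ge2$, with score and integrand in Hölder balls of orders $a$ and $b$. The smallest worst-case variance is of order $m^{-\gamma}$, where

$$\gamma=\min\Big\{\frac{2b}{d},\ \frac{2(a+1)}{d},\ \max\Big(\frac{2a}{d},\,2a-d+1\Big)\Big\},$$

up to logarithmic factors at two transition values of $a$. The lower bound covers adaptive and randomised designs. Training on independent samples from the target gives the exponent $2\min(a,b)/d$, which can therefore be improved precisely when $d/2<a<b$. The improvement comes from sampling a hierarchy of thin tubes, and no control functional based on a gradient field can achieve it. For $a>d/2+1/(d-1)$, the resulting unbiased estimator has the minimax order of mean square error among all estimators on this class.

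Keywords: control variates, experimental design, minimax rates, branched transport

## 1 Introduction

### 1.1 Objective

Let $\pi$ be a density with score $u=\nabla\log\pi$, and let $\mu=\int f\pi$. Oates, Girolami and Chopin (2014), henceforth OGC, estimate $\mu$ in two stages. A set $\mathcal D_0$ of $m$ states is used to learn a vector field $\phi$. A set $\mathcal D_1$ of $n-m$ fresh samples from $\pi$ then gives

$$\hat\mu=\frac1{n-m}\sum_{x\in\mathcal D_1}\{f(x)-\psi_\phi(x)\},\qquad \psi_\phi:=\nabla\cdot\phi+\phi\cdot u. \tag{1}$$

Under a boundary condition, $\hat\mu$ is unbiased and

$$\mathbb V[\hat\mu]=\frac{\mathbb E[\sigma^2]}{n-m},\qquad \sigma^2:=\int(f-\psi_\phi-\mu)^2\pi. \tag{2}$$

The rate of the method is thus set by the exponent $\gamma$ in $\mathbb E[\sigma^2]=O(m^{-\gamma})$, which OGC call the rate of presistency.

OGC point out two freedoms in this construction: (i) $\mathcal D_0$ may be drawn from a distribution $\pi_0$ other than $\pi$, and (ii) $\phi$ need not be a gradient, as it was in Mira *et al.* (2013). We find the best possible exponent for Hölder classes on the cube. Neither freedom improves the exponent when used alone. Used together, they can be worth one additional derivative of the score.

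### 1.2 Comparison with earlier work

The closest result is that of Oates *et al.* (2019). They obtain the exponent $2\min(a,b)/d-\epsilon$, for any $\epsilon>0$, when $\mathcal D_0$ is sampled from $\pi$. There the score has $a$ derivatives, and $f$ belongs to a Stein kernel space built from a base kernel of smoothness $b+1$. Barp *et al.* (2022) use gradient fields on compact manifolds and obtain the optimal deterministic rate for $f\in H^s$, assuming that the score also has $s$ derivatives. Lam and Zhang (2023) treat samples from a distribution other than $\pi$, viewing the mismatch as a bias to be corrected. In the bounds of the first two papers, the smoothness that can be exploited is at most that of the score. We pass this limit and determine by how much it can be passed.

Results on design for known weights give little reason to expect such a gain. Independent uniform points have the optimal order of worst-case error for Sobolev integration on bounded convex domains (Krieg and Sonnleitner, 2024). For smooth positive densities on the cube, optimising the sampling density improves only the constant in the bound of Bandoni *et al.* (2026).

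Our proofs borrow several ideas. Routing mass through a dyadic tree is standard in branched transport (Xia, 2003; Bernot *et al.*, 2009). Random signed bumps go back to Bakhvalov (1959). Our cut argument is a continuous relative of the Nash-Williams bound on effective resistance (Lyons and Peres, 2016, Chap. 2). Bounds for functions with scattered zeros are treated by Wendland (2004). Gradients have also been queried densely along segments in optimisation, in order to recover function increments (e.g. Zhou *et al.*, 2026). To our knowledge, the connection between control functionals and branched transport is new, as is the exponent that it produces.

### 1.3 Outline of the paper

Sec. 2 states the optimal exponent, constructs a rule that attains it, and shows that both freedoms are needed. Sec. 3 gives the consequences for estimating $\mu$, and Sec. 4 discusses limitations. Proofs are collected in Appendix A.

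## 2 Methods

### 2.1 Set-up and notation

Let $\mathcal X=[0,1]^d$ with $d\ge2$. Distances are measured in the maximum norm. Volumes $|B|$ and norms $\|\cdot\|_{L^2}$ refer to Lebesgue measure. For $s=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, let $\|g\|_{C^s}$ be the largest of the supremum norms of the derivatives of $g$ up to order $k$ and the $\alpha$-Hölder constants of those of order $k$. For vector fields we take the maximum over components.

Fix $a,b>0$. The class $\mathcal P$ consists of the pairs $(\pi,f)$ satisfying:

(A1) $\pi$ is a positive $C^1$ probability density on $\mathcal X$ and $\|u\|_{C^a}\le1$.

(A2) $\|f\|_{C^b}\le1$.

Assumption (A1) implies $e^{-d}\le\pi\le e^d$. Positive constants $c,C$ depend only on $a,b,d$, unless stated otherwise.

A field $\phi$ is *admissible* if $\phi$ and $\nabla\cdot\phi$ are square integrable and

$$\int w\,\nabla\cdot\phi=-\int\nabla w\cdot\phi\qquad\text{for all }w\in H^1(\mathcal X). \tag{3}$$

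This is the weak form of the condition of zero flux through the boundary. Taking $w=\pi$ gives $\int\psi_\phi\pi=0$, so Eqn. 2 holds.

A *training rule with budget $m$* visits $m$ states in sequence. Each state is either a fresh draw from $\pi$, or a measurable function of the earlier observations and an independent random seed. At a state $x$ the rule observes $(x,f(x),u(x))$. Finally it returns an admissible field $\phi$. Its *risk* is $\sup_{\mathcal P}\mathbb E[\sigma^2]$, and $R_m$ denotes the infimum of the risk over all such rules.

### 2.2 The optimal exponent

Put $a_*=\frac d2+\frac1{d-1}$ and $\gamma=\min(2b/d,\gamma_a)$, where

$$\gamma_a=\begin{cases}2a/d,& a\le d/2,\\ 2a-d+1,& d/2\le a\le a_*,\\ 2(a+1)/d,& a\ge a_*.\end{cases} \tag{4}$$

**Theorem 1.** *Let $d\ge2$, $a,b>0$ and $m\ge2$. If $a\notin\{d/2,a_*\}$, then*

$$c\,m^{-\gamma}\le R_m\le C\,m^{-\gamma}.$$

*At $a=d/2$ the same holds with the lower bound divided by $(\log m)^3$. At $a=a_*$ it holds with the upper bound multiplied by $(\log m)^{2+2(a+1)/d}$.*

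*The upper bounds are attained with $\mathcal D_0$ drawn independently from a density $\pi_0$ that depends only on $(a,d,m)$, and with fields that are smooth and vanish near $\partial\mathcal X$.*

The following heuristic, which is not used in the proofs, explains the thresholds. A perfect field solves $\nabla\cdot(\pi\phi)=(f-\mu)\pi$, so it transports mass between the regions $\{f>\mu\}$ and $\{f<\mu\}$. If we solve this equation with an estimated score $\hat u$, we are left with the residual $\phi\cdot(u-\hat u)$. The score therefore needs to be known accurately only where the mass travels, and for $d\ge2$ we can choose the route.

Suppose that a flux $\Phi$ passes through a tube of width $\delta$, sampled at spacing $\delta$. Per unit length, this uses $\delta^{-1}$ states and contributes variance $\Phi^2\delta^{2a-d+1}$. Minimising a weighted sum of the two over $\delta$ gives a cost proportional to $\Phi^\theta$, with $\theta=2/(2a-d+2)$. Merging flows is profitable when $\theta<1$, that is, when $a>d/2$. The value $a=a_*$ corresponds to $\theta=1-1/d$, the critical exponent of branched transport (Xia, 2003). There the dominant cost moves from the trunk of the network to its finest branches.

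### 2.3 Choosing the training distribution

For $a\le d/2$ we take $\pi_0$ to be uniform. Now let $a>d/2$. A *tube of width $\delta\le1$* is an axis-parallel box in $\mathcal X$ with one side of length $1$ and the other sides of length $\delta$. For an integer $J\ge1$ and $0\le j\le J$, set

$$r_j=2^{-j},\qquad \delta_j=2^{-J-\tau(J-j)},\qquad \tau=\frac{3d-1}{2a-d+3}. \tag{5}$$

Let $\Gamma_j$ be the set of points of $\mathcal X$ having at least $d-1$ coordinates in $\{0,r_j,\dots,1-r_j\}+[0,\delta_j]$. It is a union of tubes of width $\delta_j$, with

$$|\Gamma_j|\le d\,(\delta_j/r_j)^{d-1},\qquad \Gamma_J=\mathcal X. \tag{6}$$

The coarsest levels, which carry the largest fluxes, have the thinnest tubes. The training density is

$$\pi_0=\frac12+\frac1{2Z}\sum_{j=1}^J\delta_j^{-d}\,1_{\Gamma_j},\qquad Z=\sum_{j=1}^J\delta_j^{-d}|\Gamma_j|. \tag{7}$$

The depth $J$ is specified in Appendix A.

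To measure what a design reveals at a point $x$, define

$$e_s(x)=\sup\{|g(x)|:\ \|g\|_{C^s}\le2,\ g=0\text{ on }\mathcal D_0\}.$$

**Lemma 1.** *For each $s>0$ there are constants $\kappa_s$ and $C_s$, depending only on $s$ and $d$, with the following property. Let $\mathcal D_0$ consist of $m$ independent draws from any density $\pi_0$. If $m\pi_0\ge\kappa_s\delta^{-d}$ on a tube of width $\delta$, then $\mathbb E[e_s(x)^2]\le C_s\delta^{2s}$ at every point of that tube.*

### 2.4 Choosing the vector field

**Lemma 2.** *Let $g$ be a bounded measurable function on $\mathcal X$ with $\int g=0$. Then $\nabla\cdot F=g$ has*

*(i) an admissible solution with $|F|\le C\|g\|_\infty$, and*

*(ii) for $a>d/2$, an admissible solution with $|F|\le C\|g\|_\infty\sum_{j=1}^J r_j^d\,\delta_j^{1-d}\,1_{\Gamma_j}$ almost everywhere.*

*Both solutions are explicit and linear in $g$.*

Our rule has three steps.

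1. Select any $(\hat\pi,\hat f)\in\mathcal P$ such that $\hat f$ and the score $\hat u$ of $\hat\pi$ agree with the observations on $\mathcal D_0$. Put $\nu=\int\hat f\hat\pi$.
2. Solve $\nabla\cdot F=(\hat f-\nu)\hat\pi$, using Lemma 2(i) if $a\le d/2$ and Lemma 2(ii) otherwise.
3. Return $\phi=F/\hat\pi$, or a smooth approximation to it.

Since $\nabla\cdot\phi+\phi\cdot\hat u=\hat f-\nu$, we have

$$f-\psi_\phi-\nu=(f-\hat f)-\phi\cdot(u-\hat u). \tag{8}$$

The network field can be very large, but only where Lemma 1 makes $u-\hat u$ very small.

### 2.5 Both freedoms are needed

**Theorem 2.** *Let $d\ge2$, $a,b>0$ and $K\ge1$. A training rule with budget $m$ has risk at least $c\,m^{-2\min(a,b)/d}$, with $c$ depending also on $K$, in each of the following cases:*

*(i) its states are independent draws from $\pi$, or from a density bounded by $K$ that does not depend on $(\pi,f)$;*

*(ii) it makes no draws from $\pi$, and its states are always at least $m^{-1/d}/K$ apart;*

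*(iii) its output is always the gradient of a function in $H^1(\mathcal X)$, however its states are chosen.*

*This order is attained by a rule whose states are independent draws from $\pi$.*

Case (ii) includes regular grids. Case (iii) includes control variates built from the second-order operator $g\mapsto\Delta g+u\cdot\nabla g$. When $d/2<a<b$, Theorems 1 and 2 therefore separate the first-order and second-order Stein operators by a power of $m$.

## 3 Applications

### 3.1 Optimality among all estimators

The next bound applies beyond estimators of the form in Eqn. 1. It is Bakhvalov's argument, adapted to an unknown density.

**Lemma 3.** *Every estimator of $\mu$ based on $n$ states, visited as in Sec. 2.1, has worst-case mean square error over $\mathcal P$ at least $c\,n^{-1-2\min(a+1,b)/d}$.*

Combining this with Eqn. 2 and Theorem 1 gives the following.

**Corollary 1.** *Let $d\ge2$, $a>a_*$ and $m=\lfloor n/2\rfloor$. With the rule of Secs. 2.3 and 2.4, the estimator in Eqn. 1 is unbiased on $\mathcal P$. Its worst-case mean square error is of order $n^{-1-2\min(a+1,b)/d}$, which is the minimax order among all estimators, biased or not.*

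All our lower bounds remain valid if a visit also returns an unnormalised log-density, with unknown additive constant, and all existing derivatives of it and of $f$ (see the proof of Lemma 4). The lower bound in Theorem 1 thus also covers training states generated by a Metropolis–Hastings chain, provided that every evaluation is counted.

### 3.2 Some explicit cases

Table 1 illustrates the three regimes. For example, in the plane with $a=3$ and $b\ge4$, the network rule reduces the best worst-case mean square error from order $n^{-4}$ to order $n^{-5}$.

| $d$ | $a$ | Eqn. 1, trained on $\pi$ | Eqn. 1, best design | Limit from Lemma 3 |
|---|---|---|---|---|
| 2 | 1/2 | 3/2 | 3/2 | 5/2 |
| 2 | 3/2 | 5/2 | **3** | 7/2 |
| 2 | 3 | 4 | **5** | 5 |
| 3 | 3 | 3 | **11/3** | 11/3 |

Table 1: Exponents of $1/n$ in the worst-case mean square error. [Here $b\ge a+1$.]

### 3.3 One distribution for every budget

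Write $\pi_0^{(m)}$ for the training density at budget $m$, and consider the fixed mixture

$$\bar\pi_0=\sum_{l\ge1}\frac{\pi_0^{(2^l)}}{l(l+1)}.$$

If $m\ge2^l\,l(l+1)$, then $m\bar\pi_0\ge2^l\pi_0^{(2^l)}$. The proof of the upper bound uses the design only through lower bounds on $m\pi_0$. Taking the largest such $l$ shows that sampling from $\bar\pi_0$ achieves risk $m^{-\gamma}$ up to a power of $\log m$.

## 4 Discussion

For Hölder classes on the cube, Eqn. 4 determines how far the rate of OGC's sample-splitting estimator can be improved. Space-filling designs are optimal in exponent when $a\le d/2$ or $b\le a$. Otherwise it pays to learn the score very accurately on a small connected set and to send the field through that set.

The scope of the results is limited in four ways. (i) The rates are worst-case, the constants depend on $d$, and the target is bounded away from zero. (ii) The rule uses knowledge of the class and evaluates the model at states of its own choosing, so it is not pure post-processing. (iii) We count evaluations only. Step 1 is a convex feasibility problem in $(\hat u,\hat f)$ whose computational cost we have not studied. (iv) The lower bounds in the first two regimes concern estimators of the form in Eqn. 1, and other estimators may be faster there.

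We leave open the exact logarithmic factors at the two transitions, and whether a Gaussian process control functional with a non-stationary covariance can attain Eqn. 4.

## A Proofs

### A.1 Upper bounds

*Proof of Lemma 1.* Write $s=k+\alpha$. Constants in this proof depend only on $s$ and $d$. By equivalence of norms and scaling, a polynomial $p$ of degree at most $k$ has Lipschitz constant at most $C_1\delta^{-1}\sup_B|p|$ on a cube $B$ of side $\delta$. Fix an integer $L\ge\max(1,2C_1)$. Call such a cube $B\subset\mathcal X$ *good* if each of its $L^d$ congruent subcubes meets $\mathcal D_0$.

Let $B$ be good, with centre $z$, and let $g$ be as in the definition of $e_s$. The Taylor polynomial $p$ of degree $k$ of $g$ at $z$ satisfies $|g(x)-p(x)|\le C|x-z|^s$. Every point of $B$ is within $\delta/L$ of a zero of $g$ in $B$, so

$$\sup_B|p|\le C\delta^s+\tfrac12\sup_B|p|.$$

Hence $|p(x)|\le C\delta^s(1+|x-z|/\delta)^k$ everywhere, and

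$$e_s(x)\le C\{\delta+\operatorname{dist}(x,B)\}^s. \tag{9}$$

The tube contains $q=\lfloor1/\delta\rfloor$ cubes of side $\delta$ with disjoint interiors. Given $x$ in the tube, order them so that the $i$th is within $i\delta$ of $x$. If none of the first $i$ is good, each contains an empty subcube. By a union bound, this has probability at most

$$L^{di}\exp(-i\kappa_sL^{-d})=2^{-i},\qquad\text{where }\kappa_s:=L^d\log(2L^d).$$

If none of the $q$ cubes is good, we use $e_s\le2\le C(q\delta)^s$. Otherwise we apply Eqn. 9 to the first good cube. This gives

$$\mathbb E[e_s(x)^2]\le C\sum_{i\ge1}2^{-i}(i\delta)^{2s}\le C\delta^{2s}.\qquad\square$$

Every point of $\mathcal X$ lies in a tube of any given width. Taking $\delta$ to be a suitable multiple of $m^{-1/d}$, and using $e_s\le2$ for small $m$, we obtain

$$\pi_0\ge e^{-d}\quad\Longrightarrow\quad\sup_x\mathbb E[e_s(x)^2]\le Cm^{-2s/d}\quad\text{for }s\in\{a,b\}. \tag{10}$$

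*Proof of Lemma 2.* Extend all functions by zero and take divergences in the sense of distributions on $\mathbb R^d$. A bounded field supported in $\mathcal X$ whose divergence is bounded satisfies Eqn. 3 for smooth $w$, and hence for all $w\in H^1(\mathcal X)$. We use two operations.

*Redistribution.* Let $h$ be bounded, supported in a cube $B$ of side $\ell$, and of integral zero. On $B$, let $A_ih$ be the average of $h$ over its first $i$ coordinates, so that $A_0h=h$ and $A_dh=0$. Let $F_i$ be the integral of $A_{i-1}h-A_ih$ in the $i$th coordinate, from $-\infty$ to $x_i$. Then $F$ is supported in $B$, $\nabla\cdot F=h$ and $|F_i|\le2\ell\|h\|_\infty$. Taking $B=\mathcal X$ proves (i).

*Translation.* Let $B$ and $B'$ be cubes of side $\delta$ that differ by a shift along one axis. Integrating along that axis expresses $\delta^{-d}(1_B-1_{B'})$ as the divergence of a field bounded by $\delta^{1-d}$ and supported in the convex hull of $B\cup B'$.

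For (ii), let $Q$ be a dyadic cube of side $r_j$ with lowest corner $z_Q$. Put $M_Q=\int_Qg$, so that $|M_Q|\le\|g\|_\infty r_j^d$. Let $h_Q$ be the uniform probability density on $z_Q+[0,\delta_j]^d$. Define $g_j=\sum_QM_Qh_Q$, the sum being over cubes of side $r_j$. Since $g_0=0$,

$$g=(g-g_J)+\sum_{j=1}^J(g_j-g_{j-1}).$$

As $\delta_J=r_J$, the function $g-g_J$ has integral zero on each cube of side $r_J$. Redistribution in these cubes gives a field bounded by $C\|g\|_\infty r_J$. This is covered by the term $j=J$ in (ii).

Next, $g_j-g_{j-1}=\sum_QM_Q(h_Q-h_P)$, where $Q$ has side $r_j$ and $P$ is its parent. At most $d$ translations along the axes carry $z_Q+[0,\delta_j]^d$ to $z_P+[0,\delta_j]^d$, and they sweep out a subset of $P\cap\Gamma_j$. One redistribution in the latter cube then replaces its uniform density by $h_P$.

Because $\delta_{j-1}=2^{-\tau}\delta_j$, all these fields are bounded by $C\delta_j^{1-d}$. Each parent has $2^d$ children, and distinct parents have disjoint interiors. Multiplying by $M_Q$ and summing proves (ii). $\square$

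*Proof of Theorem 1, upper bound.* Step 1 is feasible because the true pair agrees with the data. The class $\mathcal P$ is compact for uniform convergence of $(u,f)$, and agreement with the data is a closed condition jointly in the pair and the data. The selection can therefore be made measurably (Kuratowski and Ryll-Nardzewski, 1965).

The field $F/\hat\pi$ is admissible by the product rule. Eqn. 8 and the bounds on $\pi$ and $\hat\pi$ give

$$\sigma\le C\|e_b\|_{L^2}+C\big\||F|\,e_a\big\|_{L^2}. \tag{11}$$

With the field of Lemma 2(i), Eqn. 10 gives risk at most $Cm^{-2\min(a,b)/d}$ for every $a$, whether $\pi_0$ is uniform or equal to $\pi$. This settles the case $a\le d/2$, and also the last assertion of Theorem 2.

Now let $a>d/2$. Put $p=a-(d-1)/2$ and $\zeta=\tau-d+1$. The choice of $\tau$ in Eqn. 5 ensures that

$$\zeta=\frac{d+1}2-\tau p, \tag{12}$$

and $\zeta$ has the sign of $a_*-a$. Write $S_J=\sum_{i=0}^{J-1}2^{\zeta i}$. By Eqn. 6,

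$$Z\le d\sum_{j=1}^Jr_j^{1-d}\delta_j^{-1}=d\,2^{Jd}S_J.$$

Let $J$ be the largest integer with $2\kappa_ad\,2^{Jd}S_J\le m$. If no $J\ge1$ qualifies, then $m$ is bounded, and we take $\pi_0$ uniform and $\phi=0$. Otherwise $m\asymp2^{Jd}S_J$, and $m\pi_0\ge\kappa_a\delta_j^{-d}$ on each $\Gamma_j$.

The bound in Lemma 2(ii) is deterministic, since $\|(\hat f-\nu)\hat\pi\|_\infty\le2e^d$. Minkowski's inequality, Lemma 1 and Eqns. 6 and 12 therefore give

$$\Big(\mathbb E\big\||F|e_a\big\|_{L^2}^2\Big)^{1/2}\le C\sum_{j=1}^Jr_j^d\,\delta_j^{1-d}\,\delta_j^a\,|\Gamma_j|^{1/2}\le C\sum_{j=1}^Jr_j^{(d+1)/2}\delta_j^p=C\,2^{-J(a+1)}S_J.$$

There are three cases.

- If $a>a_*$, then $S_J\asymp1$, and the bound is $Cm^{-(a+1)/d}$.
- If $a<a_*$, then $S_J\asymp2^{\zeta J}$ and $m\asymp2^{J(1+\tau)}$. Eqn. 12 gives $a+1-\zeta=p(1+\tau)$, so the bound is $Cm^{-p}$.
- If $a=a_*$, then $S_J=J\asymp\log m$, and the bound is $Cm^{-(a+1)/d}(\log m)^{1+(a+1)/d}$.

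Since $\pi_0\ge1/2$, Eqn. 10 controls the first term of Eqn. 11. Squaring gives the stated rates.

Finally, smooth fields compactly supported in the interior of $\mathcal X$ are dense among admissible fields for the norm $\|\phi\|_{L^2}+\|\nabla\cdot\phi\|_{L^2}$ (Girault and Raviart, 1986, Sec. I.2). Moreover $\sigma$ is Lipschitz in this norm, uniformly over $\mathcal P$. We may thus replace $\phi$ by the first member of a fixed dense sequence of such fields that lies within $m^{-\gamma/2}$ of it. $\square$

### A.2 Lower bounds

We bound worst-case risks from below by averaging over problems of the form

$$\pi\propto e^V,\qquad V=\sum_\iota\xi_\iota v_\iota,\qquad f=f_0+\sum_\iota\xi_\iota f_\iota. \tag{13}$$

The sums are finite and the $\xi_\iota$ are independent uniform signs. The smooth functions $v_\iota$ and $f_\iota$ have compact support in an open set $U_\iota\subset\mathbb R^d$. They will be chosen so that $|V|\le1$ and $(\pi,f)\in\mathcal P$ for all signs.

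**Lemma 4.** *Under Eqn. 13, any procedure visiting $m$ states can be realised together with a finite random set $Y\supset\mathcal D_0$ and a $\sigma$-field $\mathcal G$ such that:*

*(i) $Y$ and the output are $\mathcal G$-measurable;*

*(ii) $\#Y\le N:=16m$ with probability at least $1/2$;*

*(iii) given $\mathcal G$, the signs with $U_\iota\cap Y\ne\emptyset$ are fixed, while the others, called hidden, are independent and uniform.*

*Proof.* Say that *probing* a point $y$ reveals every sign with $y\in U_\iota$. This determines $V$ and $f$ in a neighbourhood of $y$, which is why the extra information described in Sec. 3.1 does not affect the bounds.

Probe each chosen state. Realise each draw from $\pi$ by rejection sampling: probe independent uniform proposals $y$, accepting each with probability $e^{V(y)-1}\ge e^{-2}$. Let $Y$ be the set of all probed points. Then $\mathbb E[\#Y]\le e^2m$, and Markov's inequality gives (ii).

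Let $\mathcal G$ be generated by all auxiliary randomness and the record of revealed signs. With the auxiliary randomness fixed, another sign vector produces the same record precisely when it agrees with the revealed signs. This gives (i) and (iii). $\square$

**Lemma 5.** *Suppose in addition that $f(x)=x_1$ and that $|U_\iota|\le1/2$ for all $\iota$. For a training rule with output $\phi$, put*

$$\rho^2=\mathbb E[\sigma^2\mid\mathcal G],\qquad H=\sum_{\iota\text{ hidden}}(\phi\cdot\nabla v_\iota)^2.$$

*Then $\int H\le C\rho^2$.*

*Further, let $w:\mathcal X\to[0,1]$ be a $\mathcal G$-measurable Lipschitz function. On the event that $\operatorname{Cov}_\pi(w,f)\ge c_1$ for every $\pi$ satisfying (A1), we have*

$$c_1\le\rho+e^d\int|\phi\cdot\nabla w|. \tag{14}$$

*Proof.* Let $\operatorname{var}$ denote variance under the uniform distribution on $\mathcal X$, and write

$$R=f-\psi_\phi=f-\nabla\cdot\phi-\sum_\iota\xi_\iota\,\phi\cdot\nabla v_\iota.$$

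Then $\sigma^2\ge e^{-d}\operatorname{var}(R)$. Averaging this quadratic form over the hidden signs removes their cross terms, so

$$\rho^2\ge e^{-d}\sum_{\iota\text{ hidden}}\operatorname{var}(\phi\cdot\nabla v_\iota).$$

By the Cauchy–Schwarz inequality, a function $h$ supported in a set of volume at most $1/2$ has $\operatorname{var}(h)\ge\frac12\int h^2$. This proves the first claim.

Applying Eqn. 3 to $w\pi$ gives

$$\operatorname{Cov}_\pi(w,f)=\int w(R-\mu)\pi-\int(\phi\cdot\nabla w)\pi\le\sigma+e^d\int|\phi\cdot\nabla w|.$$

Taking conditional expectations proves Eqn. 14. $\square$

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and has compact support in $(-1,1)^d$. For a dyadic cube $Q$ of side $r$ and centre $z$, let $Q^*$ be the concentric open cube of side $2r$, and define

$$\beta_Q(x)=\chi\big(2(x-z)/r\big),\qquad g_{Q,i}(x)=r^a(x_i-z_i)\,\chi\big((x-z)/r\big).$$

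The function $\beta_Q$ is supported in the interior of $Q$. The function $g_{Q,i}$ is supported in $Q^*$, and

$$\phi\cdot\nabla g_{Q,i}=r^a\phi_i\quad\text{on }Q. \tag{15}$$

For cubes of a common side $r$, the supports have bounded overlap. By scaling, any signed sum of the $r^b\beta_Q$ has bounded $C^b$ norm. Likewise, any signed sum of the $r^{a+1}\beta_Q$, or of the $g_{Q,i}$, has bounded $C^{a+1}$ norm. These bounds do not depend on $r$. Multiplication by a small constant $c_0$ therefore places all the problems below in $\mathcal P$, with $|V|\le1/10$.

*Proof of Lemma 3.* Apply Lemma 4 with $N=16n$. Let $r\le1/4$ be the largest dyadic side length with $r^{-d}\ge8N$, so that $r\asymp n^{-1/d}$. Take $U_Q$ to be the interior of $Q$. The average squared error of any estimator is at least $\mathbb E[\mathbb V(\mu\mid\mathcal G)]$.

First take $V=0$ and $f=c_0r^b\sum_Q\xi_Q\beta_Q$. When $\#Y\le N$, at least $r^{-d}/2$ signs are hidden. Hence $\mathbb V(\mu\mid\mathcal G)\ge cr^{2b+d}$.

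Next take $f=x_1$ and $V=c_0r^{a+1}\sum_Q\xi_Q\beta_Q$, summing only over cubes contained in $\{x_1\ge3/4\}$. For all coefficients $\xi_Q\in[-1,1]$ we have $\mu\le e^{1/5}/2<5/8$, and so

$$\frac{\partial\mu}{\partial\xi_Q}=c_0r^{a+1}\int\beta_Q(f-\mu)\pi\ge cr^{a+1+d}.$$

It follows that $\mathbb E[\xi_Q\mu\mid\mathcal G]\ge cr^{a+1+d}$ for each hidden sign. When $\#Y\le N$, there are at least $r^{-d}/8$ of these. Bessel's inequality gives $\mathbb V(\mu\mid\mathcal G)\ge cr^{2(a+1)+d}$. The two bounds together prove the lemma. $\square$

*Proof of Theorem 1, lower bound.* Follow a training rule by $m$ draws from $\pi$. Eqn. 2 and Lemma 3, with $n=2m$, give

$$R_m\ge c\,m^{-2\min(a+1,b)/d}. \tag{16}$$

It remains to obtain the exponent $\max(2a/d,\,2a-d+1)$. For this we perturb the score at all scales between $m^{-1}$ and $m^{-1/d}$.

*The random problem.* Write $r_j=2^{-j}$. Let $j_0\le j_1$ be the least integers with $r_{j_0}\le N^{-1/d}/4$ and $r_{j_1}\le1/(8N)$. For $j_0\le j\le j_1$, put

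$$t_j=m\,r_j^{d-2a},\qquad S=\sum_{j=j_0}^{j_1}t_j^{1/3},\qquad\lambda_j=t_j^{1/3}/S.$$

Take $f=x_1$, $U_Q=Q^*$ and

$$V=c_0\sum_{j=j_0}^{j_1}\lambda_j\sum_{Q\text{ of side }r_j}\xi_Q\,g_{Q,1}.$$

Since $\sum_j\lambda_j=1$, these problems belong to $\mathcal P$. We work on the event $\#Y\le N$.

*Cuts that avoid the design.* Define

$$T=\{t\in[0,1]:|t-y_1|\ge2r_{j_1}\text{ for all }y\in Y\},\qquad w(x)=|T\cap[0,x_1]|.$$

Then $|T|\ge1-4Nr_{j_1}\ge1/2$. The quantity $\{w(x)-w(x')\}(x_1-x_1')$ is always non-negative, and is at least $3/16$ when $x_1\ge7/8$ and $x_1'\le1/8$. Its integral against $\pi\otimes\pi$ equals $2\operatorname{Cov}_\pi(w,f)$, which is therefore bounded below uniformly under (A1). Eqn. 14 gives

$$c\le\rho+e^d\int_{\{x_1\in T\}}|\phi_1|. \tag{17}$$

*The cost of crossing the cuts.* If $x_1\in T$, then $\operatorname{dist}(x,Y)\ge2r_{j_1}$. Let $j(x)$ be the least $j\in[j_0,j_1]$ with $\operatorname{dist}(x,Y)\ge2r_j$. A dyadic cube $Q$ of side $r_{j(x)}$ containing $x$ has $Q^*\cap Y=\emptyset$, so its sign is hidden. By Eqn. 15,

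$$H(x)\ge c_0^2\,\lambda_{j(x)}^2\,r_{j(x)}^{2a}\,\phi_1(x)^2.$$

The set where $j(x)=j$ has volume at most $N(8r_j)^d$. For $j>j_0$, this holds because its points lie within $4r_j$ of $Y$. For $j=j_0$, it holds because $N(8r_{j_0})^d\ge1$. The Cauchy–Schwarz inequality and Lemma 5 now give

$$\Big(\int_{\{x_1\in T\}}|\phi_1|\Big)^2\le C\Big(\int H\Big)\sum_{j=j_0}^{j_1}\frac{t_j}{\lambda_j^2}\le C\rho^2S^3.$$

With Eqn. 17, this shows that $\rho^2\ge c/(1+S^3)$ on an event of probability at least $1/2$. Thus $R_m\ge c/(1+S^3)$.

The sum $S$ is geometric. It is dominated by $j=j_0$ if $a<d/2$ and by $j=j_1$ if $a>d/2$. If $a=d/2$, it has $O(\log m)$ equal terms. Hence

$$S^3\le C\begin{cases}m^{2a/d},&a<d/2,\\ m(\log m)^3,&a=d/2,\\ m^{2a-d+1},&a>d/2.\end{cases}$$

Together with Eqn. 16, this completes the proof. $\square$

*Proof of Theorem 2.* The upper bound was proved after Eqn. 11. By Eqn. 16, it suffices to prove the lower bound $cm^{-2a/d}$.

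Let $r$ be a dyadic side length with $\frac12\epsilon m^{-1/d}<r\le\epsilon m^{-1/d}$, where $\epsilon\le1/4$ is a sufficiently small constant depending on $a,b,d,K$. Take $f=x_1$, $U_{Q,i}=Q^*$ and

$$V=c_0\sum_{Q\text{ of side }r}\ \sum_{i=1}^d\xi_{Q,i}\,g_{Q,i}.$$

Call $Q$ *exposed* if $Q^*$ meets $Y$, and let $\Omega$ be the union of the other cubes. Eqn. 15 and Lemma 5 give

$$\|\phi\|_{L^2(\Omega)}\le Cr^{-a}\rho. \tag{18}$$

It is enough to show that $\rho\ge cr^a$ with probability at least $1/4$.

*Cases (i) and (ii).* Join two vertices of the grid if they belong to a common exposed cube. For a vertex $z$, let $rD(z)$ be the greatest distance from $z$ to a vertex in its connected component. Let $w(z)$ be the least first coordinate in that component, and extend $w$ multilinearly to each cube.

Then $0\le w\le1$, and $w$ is constant on every exposed cube. At each vertex, $|w(z)-z_1|\le rD(z)$. Writing $\Lambda=r^d\sum_zD(z)^2$, we obtain

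$$\|w-f\|_{L^2}^2\le Cr^2\Lambda,\qquad\|\nabla w\|_{L^2}^2\le C(1+\Lambda). \tag{19}$$

Suppose that $D(z)>3(k-1)$ for some $k\ge1$. Follow a chain of exposed cubes from $z$ to a farthest vertex, choose a point of $Y\cap Q^*$ for each cube, and erase loops. This produces at least $k$ distinct points of $Y$. The first is within $3r$ of $z$, and each later one is within $3r$ of its predecessor.

In case (ii), $Y=\mathcal D_0$, and such a chain is impossible for $k=2$ once $3\epsilon<1/K$. Thus $D\le3$.

In case (i), on the event $\#Y\le N$, the set $Y$ is contained in a list of $N$ independent points with density at most $K$. (For draws from $\pi$, these are the first $N$ uniform proposals.) The probability that this list contains such a chain is at most $\{NK(6r)^d\}^k$, which is at most $2^{-k}$ for small $\epsilon$.

In both cases, $\mathbb E[\Lambda\,1_{\{\#Y\le N\}}]\le C_2$ for a constant $C_2$ depending only on $d$. Hence $\Lambda\le4C_2$ with probability at least $1/4$. On this event, Eqn. 19 gives

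$$\operatorname{Cov}_\pi(w,f)\ge e^{-d}/12-Cr\ge e^{-d}/24$$

for small $\epsilon$. Since $\nabla w$ vanishes almost everywhere outside $\Omega$, Eqns. 14, 18 and 19 give $c\le\rho+Cr^{-a}\rho$, as required.

*Case (iii).* Let $\phi^0=\big((x_1^2-x_1)/2,0,\dots,0\big)$. This is an admissible gradient field with divergence $f-1/2$. Thus $\eta=\phi-\phi^0$ is admissible, and $\eta=\nabla h$ for some $h\in H^1(\mathcal X)$ of mean zero. Eqn. 3 with $w=h$ and the Poincaré inequality give $\|\eta\|_{L^2}\le C\|\nabla\cdot\eta\|_{L^2}$.

With $R=f-\psi_\phi$, the function $\nabla\cdot\eta=1/2-R-\phi\cdot u$ has integral zero. Also $\|u\|_\infty\le Cr^a$ for the present problems. Consequently

$$\|\eta\|_{L^2}\le C\operatorname{var}(R+\phi\cdot u)^{1/2}\le C\sigma+Cr^a(1+\|\eta\|_{L^2}).$$

For small $\epsilon$ the last term can be absorbed. Taking conditional expectations gives $\|\eta\|_{L^2}\le C(\rho+r^a)$.

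Each point of $Y$ exposes at most $2^d$ cubes. On the event $\#Y\le N$ we therefore have $|\Omega|\ge1/2$ for small $\epsilon$. This implies $\|\phi^0\|_{L^2(\Omega)}\ge c_2$ for an absolute constant $c_2>0$. By Eqn. 18,

$$c_2\le\|\phi\|_{L^2(\Omega)}+\|\eta\|_{L^2}\le Cr^{-a}\rho+C\epsilon^a.$$

Choosing $\epsilon$ so that $C\epsilon^a\le c_2/2$ gives $\rho\ge cr^a$. $\square$
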